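# Rewriting the Curriculum: Learning Semiautomata with Polylogarithmic Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional curriculum can learn a $T$-step semiautomaton from $2^{\widetilde O(\sqrt{\log T})}$ state queries by adaptively cutting prompts into contiguous pieces. We ask what changes if the learner may also *rewrite* prompts, by deleting letters and splicing pieces together. We answer this for reversible and for linear semiautomata over arbitrary alphabets, given only a weak learner for single transitions. (i) For reversible semiautomata, one non-adaptive batch of $\mathrm{polylog}(T)$ queries recovers every intermediate state of every training prompt. The same method removes the linear dependence on $T$ from the verifier cost of reinforcement learning. (ii) For linear semiautomata of bounded dimension, including all semiautomata with boundedly many states, an adaptive and oracle-efficient curriculum uses $\mathrm{polylog}(T)$ queries. (iii) Rewriting is necessary: a curriculum that only cuts needs $2^{(1-o(1))\sqrt{\log T}}$ queries, even for modular addition. Once letters can erase information, adaptivity is necessary too.

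## 1 Introduction

A model that reasons for $T$ steps can be trained on far fewer than $T$ labeled steps. Rajaraman et al. (2026b) proved this for semiautomata, in which an unknown transition function updates a state as it reads a word. Their algorithm, AutoLearn, interleaves boosting with composition and requests $2^{\widetilde O(\sqrt{\log T})}$ states from a teacher. They obtain logarithmic dependence on $T$ when given an online learner with a small mistake bound, and ask whether a polylogarithmic rate is possible without one.

Every problem that AutoLearn poses is a contiguous piece of a prompt, chosen in light of earlier answers. Its teacher would also accept problems that never occur in the data, such as a prompt with most of its letters deleted. This suggests a question about the design of curricula:

> *Does a learner gain by rewriting its prompts instead of only cutting them up? If it may rewrite them, does it still need to adapt?*

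### 1.1 Contributions

We answer both questions for two families of semiautomata. In each, the alphabet is arbitrary, and what must be learned is the action of each letter.

**Section 3: Reversible semiautomata.** When letters act by permutations, a curriculum of random subwords, fixed before training, achieves polylogarithmic query complexity. An adaptive variant works with verifier feedback.

**Section 4: Linear semiautomata.** When letters act by possibly singular $k\times k$ matrices, an adaptive curriculum achieves polylogarithmic query complexity for every fixed $k$. This is our main technical result. Together with Section 3, it answers the question of Rajaraman et al. affirmatively for both families.

**Section 5: Lower bounds.** Neither guarantee is attainable by cutting alone, and the second is not attainable without adaptivity. In particular, AutoLearn is optimal among cutting curricula, up to $\log\log T$ factors in the exponent.

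### 1.2 Organization

Section 2 defines the model, and Sections 3–5 state the results. Section 6 explains the techniques and Section 7 discusses limitations. Related work and all proofs are in the appendices.

## 2 Problem Setting and Overview of Results

### 2.1 Preliminaries: Semiautomata and State Queries

We use the interactive supervision model of Rajaraman et al. (2026b). An unknown transition function $\pi^\star:S\times\Sigma\to S$ belongs to a known class $\Pi$. Let $A(v)$ be the map on $S$ induced by a word $v$. Maps act on the right, so $A(uv)=A(u)A(v)$.

A *prompt* is a pair $(s_0,u)\in S\times\Sigma^T$ drawn from a distribution $\rho$. A *query* submits any state $s$ and any word $v$, of any length, and returns $sA(v)$. The learner draws $n$ prompts and makes $n_{\rm query}$ queries. It $(\varepsilon,\delta)$-*learns* if, with probability $1-\delta$, its prediction of $s_0A(u)$ has error at most $\varepsilon$ under $\rho$.

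Our algorithms access $\Pi$ only through a weak learner $\mathsf{Base}$. Given $d$ i.i.d. labeled transitions from any distribution on $S\times\Sigma$, it returns a predictor with error at most $1/4$, with probability at least $1/2$. An algorithm is *oracle-efficient* if it uses, in expectation, polynomially many calls to $\mathsf{Base}$, evaluations of its outputs, and group or field operations. Throughout,

$$N=nT,\qquad \ell=\log(2dkN/\delta),$$

where $k$ is defined below and logarithms are binary.

**Definition 1 (Curricula).** A learner *cuts* if every queried word is a contiguous part of a sampled word. An unrestricted learner *rewrites*. A learner has $R$ *rounds* if it submits its queries in $R$ batches. It is *fixed* if $R=1$.

### 2.2 Two Families of Semiautomata

**Definition 2.** The target is *reversible with base size $k$* if all $A(w)$ lie in a known group $G$ of permutations of $S$, and an element of $G$ is determined by the images of known states $e_1,\dots,e_k$. Recovering it from these images counts as a group operation.

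The target is *linear of dimension $k$* if $S\subseteq\mathbb F^k$ for a field $\mathbb F$, the set $S$ contains a known basis $e_1,\dots,e_k$, and each $A(w)$ is given by a $k\times k$ matrix.

In both cases $k$ queries reveal $A(v)$. Examples include the following.

1. *Group products.* Let $\pi^\star(s,w)=s\cdot f(w)$ for an unknown $f:\Sigma\to G$, as when adding digits presented as images. This is reversible with $k=1$, however large $G$ is.
2. *Input-dependent recurrences.* Let $\pi^\star(s,w)=sM(w)+b(w)$ for unknown functions $M,b$, as in a selective state-space layer. This is linear after appending a constant coordinate.
3. *Finite automata.* Every semiautomaton with $k$ states is linear of dimension $k$ under the one-hot encoding.

### 2.3 Overview of Results

The table gives the worst-case query complexity for bounded $d$ and $k$, with $\varepsilon=1/4$ and $\delta=1/10$.

| Curriculum | Reversible | Linear |
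|---|---|---|
| Cutting, fixed | $\widetilde\Theta(T)$ | $\widetilde\Theta(T)$ |
| Cutting, adaptive | $2^{\widetilde\Theta(\sqrt{\log T})}$ | $2^{\widetilde\Theta(\sqrt{\log T})}$ |
| Rewriting, fixed | $\mathrm{polylog}(T)$ | $\widetilde\Theta(T)$ |
| Rewriting, adaptive | $\mathrm{polylog}(T)$ | $\mathrm{polylog}(T)$ |

The $\widetilde O(T)$ upper bounds come from labeling every letter. The upper bounds in the second row are those of AutoLearn. We prove the other bounds.

## 3 Reversible Semiautomata: A Fixed Curriculum Suffices

### 3.1 Main Result: Recovering Whole Chains of Thought

**Theorem 1.** *Let the target be reversible with base size $k$, and fix any $n$ prompts. There is a fixed, oracle-efficient learner that makes $O(kd\,\ell^7)$ queries and, with probability $1-\delta$, recovers $A(w)$ for every letter of every prompt. Consequently, one can $(\varepsilon,\delta)$-learn with $n=O(d\ell^2/\varepsilon)$ prompts and*

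$$n_{\rm query}=O\!\left(kd\,\log^7\frac{2dkT}{\varepsilon\delta}\right).$$

Each queried word is a random subword of the concatenated prompts. Its positions are chosen without looking at the letters or at any model.

The query bound is polylogarithmic in $1/\varepsilon$ as well as in $T$. Since all $nT$ intermediate states are recovered, any learner for fully labeled chains can be run afterwards. For example, Li (2026, Theorem 1.1) learns from $O((d_{\rm DS}+\log(1/\delta))/\varepsilon)$ full chains, where $d_{\rm DS}$ is the DS dimension of $\Pi$. That optimal number of prompts is therefore compatible with polylogarithmic supervision.

### 3.2 RLVR: Learning from a Verifier

In reinforcement learning with verifiable rewards (RLVR), two weaker resources replace the teacher. A verifier reports whether a guess equals $sA(v)$, for $|v|\le T$. A reference model $\pi^{\rm ref}:S\times\Sigma\to\Delta(S)$ produces the correct chain on every length-$B$ instance with probability at least $1/C_{\rm seq}$, and the correct final state with probability at least $1/C_{\rm ans}$. For general semiautomata, Rajaraman et al. (2026b) use

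$$\widetilde O\!\left(\frac d\varepsilon+\frac TB\,d\,C_{\rm ans}+d\,C_{\rm seq}\right)$$

verifier calls. For reversible targets, rewriting eliminates the middle term.

**Theorem 2.** *A reversible target with base size $k$ can be $(\varepsilon,\delta)$-learned oracle-efficiently from $n=O(d\ell^2/\varepsilon)$ prompts, using $O\big(kd\,\ell^7(1/\varepsilon+C_{\rm seq})\big)$ verifier calls and $O(kd\,\ell^6C_{\rm seq})$ single-step samples from $\pi^{\rm ref}$.*

## 4 Linear Semiautomata: Learning when Letters Erase

**Theorem 3.** *A linear target of dimension $k$ can be $(\varepsilon,\delta)$-learned with*

$$n,\ n_{\rm query}\ \le\ 2^{O(k^2)}\left(\log\frac{2dkT}{\varepsilon\delta}\right)^{O(k)}\cdot\frac d\varepsilon .$$

*The learner is oracle-efficient for fixed $k$. It outputs a map $g:\Sigma\to\mathbb F^{k\times k}$ and predicts $s_0\,g(u_1)\cdots g(u_T)$.*

The bound does not depend on the alphabet or the field. The output is itself a linear semiautomaton, so it reads one letter at a time and needs no voting over blocks.

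## 5 Comparison with Cutting and Fixed Curricula

The lower bounds allow unlimited prompts and computation. Both use classes of Natarajan dimension at most one that have a weak learner with $d=3$.

**Theorem 4 (Cutting).** *Let $H,L$ be positive integers with $2(2L)^H\le T$. There are a distribution $\rho$ and a class of transitions $s\mapsto s+f(w)$ on a finite cyclic group such that every cutting learner that $(\frac14,\frac1{10})$-learns in fewer than $2^H$ rounds makes more than $L/(12H)$ queries.*

This class is reversible with $k=1$. It is also linear of dimension one, by representing the group as roots of unity.

Taking $H=1$ gives an $\Omega(T)$ bound for fixed cutting learners. A learner with fewer than $2^H$ queries has fewer than $2^H$ rounds. Taking $H=\lfloor\sqrt{\log T}\rfloor$ therefore shows that *every* cutting learner needs

$$n_{\rm query}=\Omega\!\left(2^{\sqrt{\log T}}\big/\sqrt{\log T}\right).$$

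On the same class, Theorem 1 uses one batch of $O(\log^7T)$ queries.

**Theorem 5 (Fixed curricula).** *For $T\ge20$, there are a distribution $\rho$ and a linear class of dimension three such that every fixed learner that $(\frac14,\frac1{10})$-learns makes more than $T/20$ queries, even if it rewrites.*

## 6 Overview of Analysis Techniques: Random Subwords and Rank

**Sampling errors.** Boosting needs samples from the errors of the current model, which soon become rare. Binary search along a prompt finds some error, but not a typical one. In a group, a random subword exposes any error among its candidate letters with probability at least $1/2$. Thinning at geometrically spaced rates then isolates a *uniformly random* error, and invertibility lets us solve for its label. The subwords do not depend on the model, so they can be labeled in advance.

**Singular matrices.** Here later letters can hide an error, so we settle for a one-sided guarantee. We place each letter between copies of a known word of rank $r$. If the model predicts that rank $r$ is preserved, its prediction is an element of $GL_r$ and can be tested as before. We keep all such predictions correct.

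It remains to make the model preserve rank along each prompt. If the model preserves rank across an interval in such a test, then it is exactly right there once it is right on two ends of the interval. These ends consist of single letters and words of higher rank. We therefore recurse on rank, which gives depth $k$ regardless of $T$.

**Why cutting is slow.** The hard class has a chain of secrets, each visible in the state only at isolated steps. Later secrets are hidden at random places among the occurrences of earlier ones. A round of interval queries advances by at most one secret. The chain doubles in length whenever $T$ grows by a factor $2L$.

## 7 Discussion

### 7.1 Simplifications in the Model

We assume exact answers and exact arithmetic. Queried words have length up to $nT$ in Theorem 1 and up to $2^{O(k)}nT^2$ in Theorem 3. In Theorem 1 they can be split into words of length at most $T$, at the cost of a factor $n$.

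The lower bounds use large state spaces, and they must. On $n$ prompts, a class of Natarajan dimension $d_{\rm N}$ has $(nT|S|)^{O(d_{\rm N})}$ behaviors. Exhaustive search thus learns from $\widetilde O(d_{\rm N}\log(T|S|)/\varepsilon)$ final answers. For small $S$, the content of Theorem 3 is its efficiency.

### 7.2 Technical Questions

We have not optimized powers of logarithms, and we do not know whether the exponent in Theorem 3 must grow with $k$. Our results do not address unrestricted adaptive queries outside the two families above.

## A Additional Related Work

Joshi et al. (2025), Hanneke et al. (2026) and Li (2026) bound the number of *full* chains needed for learning. Rajaraman et al. (2026a) reduce this number by selecting prompts adaptively. Each such chain costs $T$ state queries. Query learners for weighted automata (Beimel et al., 2000) depend polynomially on the alphabet size. The learner of Argyros and D'Antoni (2018) for symbolic automata assumes an exact query learner for predicates on letters. We assume only a PAC learner, but we observe states.

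Several of our tools are borrowed.

- Random subproducts are due to Babai et al. (1988), and isolation by thinning to Valiant and Vazirani (1986). Preparing independent sketches for later adaptive rounds follows Ahn et al. (2012).
- Lemma C.1 is a multiclass version of the clipped-vote boosting of Głuch and Urbanke (2021), implemented with the counter of Boyer and Moore (1991).
- Unanimous committees are used for selective prediction by Goldwasser et al. (2020).
- The pumping argument in Lemma D.4 is classical (Reutenauer, 1980; Okniński, 1998). Recursing on rank is in the spirit of Simon (1990).
- The recursive layout in Theorem 4 resembles the pebbling strategy of Bennett (1989).

## B Common Tools

Number the positions of the sampled words $1,\dots,N$, with letters $w_1,\dots,w_N$. "With high probability" means with failure probability $e^{-C\ell}$, for a constant $C$ as large as needed. Each algorithm relies on $e^{O(\ell)}$ such events, so all of them hold with probability at least $1-\delta$.

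A *description* is a string whose symbols are separators or pairs in $[N]\times[k]$. A hypothesis has a given description if a fixed rule reconstructs it from that string, the prompts the string points into, and the target. There are $e^{O(b\ell)}$ descriptions of length at most $b$.

We take $\mathsf{Base}$ to be deterministic. If it is randomized, draw its seeds in advance, use a fresh seed for each call, and record call numbers in descriptions.

**Lemma B.1 (Fitting).** *Given positions $U$ and the values $A(w_i)$ for $i\in U$, an oracle-efficient procedure $\mathsf{Fit}(U)$ returns a group-valued or matrix-valued map $h$ on $\Sigma$ that agrees with $A$ at these positions. It has a description of length $O(d\ell)$.*

*Proof.* Give unit weight to each transition $(e_j,w_i)$, for $j\in[k]$ and $i\in U$. In each round, run $\mathsf{Base}$ on $d$ weighted samples, repeating until its weighted error is at most $1/4$. Then halve the weights of the correctly predicted transitions.

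After $t$ rounds the total weight is at most $kN(5/8)^t$. A transition predicted correctly in at most half of the rounds has weight at least $2^{-t/2}$. So after $O(\ell)$ rounds the majority vote is correct on every transition. Let $h(w)$ be the element determined by the majority votes at $(e_1,w),\dots,(e_k,w)$, or the identity if there is none. The accepted samples describe $h$. ∎

The next lemma is the usual compression argument (Littlestone and Warmuth, 1986).

**Lemma B.2 (Generalization).** *The following hold with high probability, for a large enough constant $C'$.*

*(a) Fix a finite set $E$ and a family of $e^{O(b\ell)}$ subsets. Sample at least $C'b\ell$ uniform elements of $E$, with or without replacement (or take all of $E$). Every member of the family that avoids the sample has size at most $|E|/8$.*

*(b) If $n\ge C'b\ell/\varepsilon$, every hypothesis that has description length at most $b$ and is correct on the $n$ prompts has error at most $\varepsilon$.*

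*Proof.* In (a), a larger set avoids $m$ samples with probability at most $(7/8)^m$. In (b), fix a description. At least $n-b$ prompts are independent of the hypothesis it defines, so a hypothesis with error above $\varepsilon$ survives with probability at most $(1-\varepsilon)^{n-b}$. Take a union bound in each case. ∎

**Lemma B.3 (Random subproducts).** *Let $(a_i)$ and $(b_i)$ be distinct sequences of equal finite length in a monoid, with every $b_i$ invertible. For a uniformly random index set $U$, the ordered products $\prod_{i\in U}a_i$ and $\prod_{i\in U}b_i$ differ with probability at least $1/2$.*

*Proof.* Let $j$ be the last index with $a_j\ne b_j$. Later factors are equal and invertible, so they cancel. Condition on the choices before $j$, and let $\alpha,\beta$ be the two partial products. Since $\beta$ is invertible, $\alpha=\beta$ and $\alpha a_j=\beta b_j$ cannot both hold. ∎

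**Sampling by tests.** Suppose a test reports whether a set of positions contains a marked one. Order the positions randomly and find the first $m$ marked ones by binary search. With $O(m\ell)$ tests, this gives a uniform sample without replacement, or all marked positions if there are fewer than $m$. If tests accept at most $T$ positions, process the order in $n$ blocks. This takes $O(n+m\ell)$ tests.

## C Analysis of Reversible Semiautomata: Proofs of Theorems 1 and 2

Write $a_i=A(w_i)$. For $y\in(G\cup\{\bot\})^N$, let $\mathrm{Err}(y)=\{i:y_i\ne a_i\}$. A *batch for $y$* is a uniform sample of $m=\Theta(d\ell^2)$ elements of $\mathrm{Err}(y)$, in the sense of Lemma B.2(a), together with their labels $a_i$.

### C.1 Boosting from Random Errors

**Lemma C.1.** *With high probability, $O(\ell^3)$ adaptively requested batches suffice to recover $a_1,\dots,a_N$ oracle-efficiently.*

*Proof.* Let $K=2\lceil\log N\rceil+6$. Each position keeps a candidate $y_i\in G$ and a counter $c_i\in\{0,\dots,K\}$, initially the identity and zero. For the analysis, put

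$$\sigma_i=\begin{cases}c_i+1&y_i=a_i,\\-c_i&y_i\ne a_i,\end{cases}\qquad E_j=\{i:\sigma_i\le j\}\quad(0\le j\le K+1).$$

The set $E_j$ is the error set of the known vector obtained by replacing $y_i$ with $\bot$ whenever $c_i<j$.

In each round, request a batch for each of these $K+2$ vectors, and let $h$ be the result of $\mathsf{Fit}$ on their union. By Lemma B.2(a), $h$ errs on at most $1/8$ of each $E_j$. Update each position as follows.

- If $h(w_i)=y_i$, increase $c_i$ by one, unless it equals $K$.
- If $h(w_i)\ne y_i$ and $c_i>0$, decrease $c_i$ by one.
- Otherwise, set $y_i=h(w_i)$.

A correct vote raises $\sigma_i$ by one, unless $\sigma_i=K+1$. An incorrect vote lowers it by at most one.

Let $\phi(\sigma)=2^{-\sigma}$ for $\sigma\ge0$ and $\phi(\sigma)=1-\sigma$ for $\sigma\le0$. Let $\omega(\sigma)=\min\{1,2^{-\sigma}\}$. Put $\Phi=\sum_i\phi(\sigma_i)$ and $\Omega=\sum_i\omega(\sigma_i)$, so that $\Phi\le(K+1)\Omega$.

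An incorrect vote increases $\phi$ by at most $\omega$. A correct vote decreases it by at least $\omega/2$, except for a shortfall of $2^{-K-2}$ at $\sigma=K+1$. The weights $\omega(\sigma_i)$ are a nonnegative combination of the indicators of the $E_j$. Hence incorrect votes carry weight at most $\Omega/8$, and

$$\Phi_{\rm new}\le\Phi-\tfrac7{16}\Omega+\tfrac18\Omega+N2^{-K-2}\le\Big(1-\frac1{4(K+1)}\Big)\Phi+N2^{-K-2}.$$

Initially $\Phi\le N$. After $\lceil4(K+1)\ln(2N)\rceil=O(\ell^2)$ rounds,

$$\Phi\le\tfrac12+(K+1)N2^{-K}<1.$$

A wrong candidate contributes at least one to $\Phi$, so none remains. ∎

### C.2 Proof of Theorem 1

A *probe* is built as follows. For each $j=0,\dots,\lceil\log N\rceil+1$, include each position in a set $U_j$ independently with probability $2^{-j}$. Draw $q=\Theta(\ell)$ independent uniform subsets of $U_j$. Query $A$ on the subwords indexed by $U_j$ and by these subsets. A probe costs $O(k\ell^2)$ queries.

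Let $y$ be independent of the probe, and put $E=\mathrm{Err}(y)$. For each $j$, consider every $i\in U_j$ such that $y$ has no $\bot$ on $U_j\setminus\{i\}$. There is a unique $b\in G$ whose substitution for $y_i$ gives the observed product on $U_j$. *Accept* $(i,b)$ if $b\ne y_i$ and the substituted vector also gives all $q$ observed subproducts.

If $U_j\cap E=\{i\}$, then $(i,a_i)$ is accepted. Any other candidate with $b\ne y_i$ gives a vector that differs from $(a_t)_t$ somewhere on $U_j$. The candidates do not depend on the $q$ subsets, so by Lemma B.3 each such vector passes with probability at most $2^{-q}$. Thus, with high probability, we identify exactly the indices $j$ with $|U_j\cap E|=1$, along with the isolated positions and their labels.

If $E\neq\emptyset$, some $j$ satisfies $1/4<|E|2^{-j}\le1/2$, and this $U_j$ isolates an element of $E$ with probability at least $1/8$. By symmetry, the element isolated at the smallest successful $j$ is uniform on $E$. So $16m$ independent probes yield a batch with high probability.

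Query all $O(m\ell^3)$ probes at the outset, at cost $O(kd\ell^7)$. Then run Lemma C.1, using unread probes for each batch. The requested vector is independent of those probes, so all $a_i$ are recovered. To learn, apply $\mathsf{Fit}$ to all positions and use Lemma B.2(b) with $b=O(d\ell)$. ∎

### C.3 Proof of Theorem 2

Every pair $(s,w)$ begins some length-$B$ instance, so $\pi^{\rm ref}(\pi^\star(s,w)\mid s,w)\ge1/C_{\rm seq}$. Guessing and verifying from $e_1,\dots,e_k$ therefore finds $A(w)$ with high probability, using $O(k\ell C_{\rm seq})$ samples and verifier calls.

We can also test whether a set of at most $T$ positions meets $\mathrm{Err}(y)$. If $y$ has a $\bot$ there, it does. Otherwise, draw $O(\ell)$ random subwords and verify the products predicted by $y$ on $e_1,\dots,e_k$. By Lemma B.3, this test is correct with high probability.

Sampling by tests now produces a batch with $O(k\ell(n+m\ell)+mk\ell C_{\rm seq})$ verifier calls and $O(mk\ell C_{\rm seq})$ reference samples. Multiply by the $O(\ell^3)$ batches of Lemma C.1, and finish as in Theorem 1. ∎

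## D Analysis of Linear Semiautomata: Proof of Theorem 3

A *factor* is an interval of positions within one prompt. Its rank is the rank of its true matrix, and *querying* it means obtaining that matrix. A factor is *$r$-simple* if it has length at most one or rank greater than $r$. We extend hypotheses $g$ multiplicatively to words.

Let $\Lambda_r(a)$ be the matrix of $r\times r$ minors of $a$. It is multiplicative in $a$, is nonzero exactly when $\operatorname{rk}a\ge r$, and has rank one when $\operatorname{rk}a=r$. The map

$$\Psi(a)=\big(\Lambda_r(a)\otimes a\big)_{r=1}^k$$

is multiplicative as well. It takes values in a space of dimension $D\le k^24^k$. A *rank factorization* of a rank-$r$ matrix is an expression $PQ$, with $P$ of size $k\times r$ and $Q$ of size $r\times k$.

### D.1 A Testable Order on Matrices

The algorithm keeps a *library*, initially empty. It consists of a list $\Gamma$ of queried letters and a list $Z$ of *anchors*. Each anchor is a known nonzero matrix $z=A(v_z)$ of a factor $v_z$. Define

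$$\mathcal A=\operatorname{span}\{\Psi(A(v)):v\in\Gamma^*\},\qquad\mathcal M=\{a:\Psi(a)\in\mathcal A\}.$$

The space $\mathcal A$ is closed under multiplication, so $\mathcal M$ is a monoid containing $0$. Breadth-first search finds, without queries, a set $X\subseteq\Gamma^*$ of at most $D$ words, each shorter than $D$, whose images span $\mathcal A$.

A *context* is a triple $(z,x,y)\in Z\times\mathcal M\times\mathcal M$. For arbitrary matrices $a,b$, we use the following terms.

- The matrix $a$ *survives* the context if $\operatorname{rk}(zxayz)=\operatorname{rk}z$.
- It is *$r$-live* if it survives some context whose anchor has rank $r$.
- We write $a\preceq b$ if $zxayz=zxbyz$ in every context that $a$ survives.

**Lemma D.1.**

*(a) In the definitions of liveness and $\preceq$, it suffices to take $x,y\in A(X)$.*

*(b) The relation $\preceq$ is reflexive and transitive, and $0\preceq a$. For matrices in $\mathcal M$, if $a\preceq b$ and $a'\preceq b'$, then $aa'\preceq bb'$.*

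*(c) If $a$ is $r$-live and $a\preceq b$, then $b$ is $r$-live. If $cac'$ is $r$-live and $c,c'\in\mathcal M$, then $a$ is $r$-live.*

*Proof.* Let $r=\operatorname{rk}z$. Survival means $\Lambda_r(zxayz)\otimes zxayz\ne0$. The condition for $a\preceq b$ is $\Lambda_r(zxayz)\otimes zx(a-b)yz=0$. Both expressions are bilinear in $(\Psi(x),\Psi(y))$, which proves (a).

If $a\preceq b$, then $b$ survives every context that $a$ survives. This gives transitivity and the first part of (c). Reflexivity is immediate, and $0$ survives no context. Absorbing elements of $\mathcal M$ into the context gives $aa'\preceq ba'\preceq bb'$ and the second part of (c). ∎

### D.2 Invariants and Updates

The hypothesis is a map $g:\Sigma\to\mathcal M$, initially zero. Whenever the library grows, the algorithm *restarts* on the same prompts with $g=0$. Between restarts it maintains three invariants.

- **(I1)** $g(w_i)\preceq A(w_i)$ at all $N$ positions.
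- **(I2)** Updates only increase each $g(w)$ under $\preceq$.
- **(I3)** Every factor $v$ queried since the last restart satisfies $A(v)\in\mathcal M$ and $g(v)\preceq A(v)$.

By (I2) and Lemma D.1, once $g(v)$ is $r$-live it remains so.

We enforce (I3) by checking it after every factor query and every update. The property in (I3) is preserved under concatenation, by Lemma D.1(b). So if it fails for a factor, repeated halving finds a letter $w$ for which it fails. By (I1), this letter has $A(w)\notin\mathcal M$. We add it to $\Gamma$ and restart. This increases $\dim\mathcal A$, so it happens at most $D$ times. The guarantees below apply when no restart intervenes.

**Lemma D.2 (Teaching letters).** *There is a procedure $\mathsf{Teach}(U)$ that, with high probability, preserves (I1) and (I2) and makes $g(w_i)=A(w_i)$ for all $i\in U$. It uses $k|U|+(1+|Z|)\,2^{O(k)}d\,\ell^{O(1)}$ queries and adds $O(d\ell^2)$ symbols to the description of $g$.*

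*Proof.* Query the letters in $U$ and let $h_1=\mathsf{Fit}(U)$. A committee $h_1,\dots,h_j$ *proposes* $a$ at $w$ if all its members output $a$ there. A position $i$ is *bad* if its letter has a proposal $a\not\preceq A(w_i)$.

We can test a set for bad positions. Fix an anchor with rank factorization $z=PQ$, and words $x,y\in X$. Keep the positions whose proposals survive $(z,A(x),A(y))$. Choose a uniform subset $i_1,\dots,i_p$ of them, and obtain the matrix of the word

$$v_z\;(x\,w_{i_1}\,y\,v_z)\cdots(x\,w_{i_p}\,y\,v_z).$$

This matrix is

$$P\Big(\prod_{t=1}^p QA(x)A(w_{i_t})A(y)P\Big)Q,$$

which determines the inner product. A proposal $a$ survives exactly when $QA(x)aA(y)P$ is invertible. Lemma B.3 therefore applies to the true and proposed inner factors. If some kept position violates $\preceq$ in this context, the two products differ with probability at least $1/2$. Otherwise they agree. Repeat $O(\ell)$ times for each of the at most $|Z|D^2$ choices of $(z,x,y)$. By Lemma D.1(a), this tests for bad positions with high probability.

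Sample $\Theta(d\ell^2)$ bad positions by tests and query their letters. Let $h_{j+1}$ be the result of $\mathsf{Fit}$ on these positions together with $U$. A position that is bad for the enlarged committee was bad before, and $h_{j+1}$ errs on it. By Lemma B.2(a), the number of bad positions falls by a factor of eight. After $O(\ell)$ rounds there are none.

Finally, at every $w\in\Sigma$ with a proposal $a\in\mathcal M$ satisfying $g(w)\preceq a$, replace $g(w)$ by $a$. This rule is described by the committee, and it preserves (I1) and (I2). For $i\in U$ the proposal is $A(w_i)$, which is adopted by (I1) and (I3). ∎

### D.3 Reducing to Higher Rank

Fix $1\le r\le k$.

**Lemma D.3 (Ends).** *Let $v$ be a queried factor such that $v$ is $r$-simple or $g(v)$ is $r$-live. With $O(k\ell)$ queries we can find at most four $r$-simple factors, called its* ends, *with the following property. At any later time at which $g$ agrees with $A$ on the ends, $g(v)=A(v)$.*

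*Proof.* An $r$-simple factor is its own end. Otherwise $A(v)$ is $r$-live by (I3), so its rank is exactly $r$. By binary search, find the shortest nonempty prefix $p$ and the shortest nonempty suffix $q$ of rank $r$. They may overlap. Each consists of one letter and an $r$-simple factor, and these four factors are the ends.

Suppose $g(p)=A(p)$ and $g(q)=A(q)$. Take a rank factorization $A(v)=P'Q'$. The matrices $A(p)$ and $A(v)$ have the same column space, which contains that of $g(v)$. The same holds for row spaces, using $q$. Hence $g(v)=P'cQ'$ for some $r\times r$ matrix $c$.

The matrix $g(v)$ still survives a context $(z,x,y)$ with $z=PQ$ of rank $r$. By (I3),

$$(QxP')\,c\,(Q'yP)=(QxP')(Q'yP).$$

By survival, the left side is invertible. All its factors are square, so we may cancel to get $c=I$. ∎

**Lemma D.4 (Splitting).** *Given a factor $v$ of rank at least $r$, a procedure using $2^{O(k)}\ell$ queries either adds an anchor and restarts, or splits $v$ into $O(2^k)$ queried factors, each of which is $r$-simple or has an $r$-live true matrix. At most $4^k$ anchors are added over the whole execution.*

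*Proof.* Call a factor *fine* if it is $r$-simple or has an $r$-live true matrix. If the remainder of $v$ is fine, output it and stop. Otherwise, since its first letter is fine, bisection finds a prefix $pw$, with $w$ a letter, such that $p$ is fine and $pw$ is not. This step needs no monotonicity. Query $p$, $w$ and $pw$, output $p$ and $w$, and continue after them. Each removed chunk $pw$ has rank exactly $r$, and its matrix is not $r$-live.

Suppose we remove $t=\binom kr+2$ chunks, with matrices $a_1,\dots,a_t$. Write $\Lambda_r(a_i)=\alpha_i\beta_i$ as a column times a row. Since $v$ has rank at least $r$, all $\beta_i\alpha_{i+1}$ are nonzero. So the matrix $(\beta_j\alpha_{i+1})_{1\le i,j<t}$ has nonzero diagonal. Its rank is at most $t-2$, so it is not triangular. Thus $\beta_j\alpha_{i+1}\ne0$ for some $i<j$.

The matrix $z=a_{i+1}\cdots a_j$ then has rank $r$ and satisfies $\operatorname{tr}\Lambda_r(z)\ne0$. It is not $r$-live, by Lemma D.1(c) and (I3). Add it to $Z$ and restart.

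To count anchors, let $z'$ be an earlier anchor of rank $r$. Since $z$ did not survive $(z',I,I)$ and $\Lambda_r(z')$ has rank one,

$$0=\Lambda_r(z')\Lambda_r(z)\Lambda_r(z')=\operatorname{tr}\big(\Lambda_r(z')\Lambda_r(z)\big)\,\Lambda_r(z').$$

On the other hand, $\operatorname{tr}(\Lambda_r(z)^2)=(\operatorname{tr}\Lambda_r(z))^2\neq0$. So $\Lambda_r(z)$ is outside the span of the earlier $\Lambda_r(z')$. The number of anchors is at most $\sum_r\binom kr^2\le4^k$. ∎

### D.4 The Recursion

The procedure $\mathsf{Solve}_r(W)$ takes a set $W$ of $(r-1)$-simple factors. For $r=k+1$ these have length at most one, and it calls $\mathsf{Teach}$ on them. For $r\le k$ it proceeds as follows, with a sample size $m$ fixed below.

> **$\mathsf{Solve}_r(W)$**
>
> 1. Split each member of $W$ that is not $r$-simple, using Lemma D.4. Of the resulting factors and the unsplit members, put the $r$-simple ones in $W_0$ and the others in $W_1$.
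> 2. While some $v\in W_1$ is *unfinished*, meaning that $g(v)$ is not $r$-live:
>    - Partition each unfinished $v$ into the fewest *pieces*. A piece is a single letter or a factor $J$ with $g(J)$ $r$-live. Dynamic programming does this without queries.
>    - Sample $m$ pieces uniformly from all these partitions.
>    - For each sampled piece $J$, with $v=pJq$, query $p$, $J$ and $q$, and find the ends of $J$.
>    - Call $\mathsf{Solve}_{r+1}$ on all these ends.
> 3. Call $\mathsf{Solve}_{r+1}$ on $W_0$ together with the ends of all members of $W_1$.

Let $b=d(C_0\ell)^{k+2}$ for a large absolute constant $C_0$, and let $m=\Theta(b\ell)$ be as in Lemma B.2(a).

**Lemma D.5.** *With high probability, each loop has $O(\ell)$ iterations, $\mathsf{Solve}_r(W)$ calls $\mathsf{Teach}$ at most $(C_0\ell)^{k+1-r}$ times, and on return $g(v)=A(v)$ for all $v\in W$.*

*Proof.* We use downward induction on $r$. The base case is Lemma D.2. For $r\le k$, step 3 makes $g$ correct on $W_0$ and, by Lemma D.3, on $W_1$. It is then correct on $W$. It remains to bound the loop.

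Consider one iteration. Call a piece $J$ of $v=pJq$ *good* if $A(p),A(q)\in\mathcal M$ and the updated hypothesis satisfies $g(J)=A(J)$. Every sampled piece is good, by (I3), Lemma D.3 and induction.

Condition on the execution up to the sampling. By induction and Lemma D.2, the updated $g$ is determined by at most $b$ further description symbols. So the set of pieces that are not good belongs to a fixed family of $e^{O(b\ell)}$ sets. By Lemma B.2(a), it contains at most $1/8$ of the pieces.

Let $J'$ be a maximal run of consecutive good pieces, with $v=pJ'q$. Then $g(J')=A(J')$ and $A(p),A(q)\in\mathcal M$. Since $A(v)$ is $r$-live, Lemma D.1(c) shows that $g(J')$ is $r$-live. The whole run may therefore serve as one piece.

Thus a factor whose pieces are all good is now finished. A factor with $t\ge1$ other pieces has a partition into at most $2t+1\le3t$ pieces, because old pieces remain valid by (I2). Finished factors stay finished. So each iteration multiplies the total number of pieces by at most $3/8$. There are at most $N^3$ pieces initially, which gives $O(\ell)$ iterations and the bound on calls to $\mathsf{Teach}$. ∎

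### D.5 Proof of Theorem 3

Draw $n=\Theta(b\ell/\varepsilon)$ prompts. This implicit choice can be made with $\ell=O(k\log(2dkT/\varepsilon\delta))$.

Query each sampled word $u$. If $A(u)\ne0$, put $u$ in $W$. Otherwise, find by binary search the shortest prefix $pw$ with zero matrix, and put $p$ and the letter $w$ in $W$. Run $\mathsf{Solve}_1(W)$.

There are at most $D+4^k$ restarts. In the final run, Lemma D.5 gives $g(u)=A(u)$ for every sampled word. The description of $g$, including its library, has length $O(b)$. Lemma B.2(b) then gives error at most $\varepsilon$.

Each level of recursion replaces $|W|$ by at most $\max\{4m,O(2^k)|W|\}$. Hence every call has $|W|\le2^{O(k^2)}(n+m)$. Over all restarts there are $(2\ell)^{O(k)}$ calls. Apart from its recursive calls, each makes $2^{O(k)}\ell^{O(1)}(|W|+m+d)$ queries. In total,

$$n_{\rm query}\le2^{O(k^2)}\ell^{O(k)}\,d/\varepsilon .$$

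The number of randomized tests and samples up to the first failure is $d(2\ell)^{O(k)}$. This is $e^{O(\ell)}$ because $n\ge(2\ell)^k$, so the union bound of Appendix B applies. All remaining work consists of calls to $\mathsf{Fit}$, evaluations of its outputs, dynamic programming, and linear algebra in dimension $2^{O(k)}$. ∎

## E Lower Bounds: Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

**Construction.** The target is indexed by keys $\theta_j=(\lambda_j,F_j)$, for $0\le j<2^H$. Each has a location $\lambda_j\in[L]$ and a table $F_j:[L]\times[L]^H\to\mathbb Z_2$. Write $j$ in binary as $j_1\cdots j_H$, most significant digit first. Let $j[h]$ be the number with digits $j_1\cdots j_{h-1}10\cdots0$.

A *slot* of *level* $j$ is a tuple $(i_1,j_1,\dots,i_H,j_H)$ with each $i_h\in[L]$. For each $h$, the slot *tests* the value $i_h$ for key $j[h]$. It *hits* that key if $\lambda_{j[h]}=i_h$. It is *active* if it hits $j[h]$ whenever $j_h=1$. Three facts follow directly.

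- Activity at level $j$ depends only on $\lambda_0,\dots,\lambda_j$.
- An active slot of level $j\ge1$ hits key $j$.
- Every level has an active slot.

Let $\Sigma=[L]\times[T]$. Let $\rho$ be uniform over the $L$ prompts with start state zero and word $(\xi,1)\cdots(\xi,T)$, for $\xi\in[L]$. Order the $(2L)^H$ slots lexicographically, and give each two consecutive times, starting at time one.

The state space is the cyclic group $\mathbb Z_q\times\mathbb Z_2$. Here $q$ is odd and large enough to give all possible prefixes $\theta_{\le j}$ distinct nonzero codes. In prompt $\xi$, the two letters of an active level-$j$ slot add

$$\big(\mathrm{code}(\theta_{\le j}),\,0\big)\quad\text{and}\quad\big(-\mathrm{code}(\theta_{\le j}),\,F_j(\xi,i_1,\dots,i_H)\big).$$

We call the second letter a *level-$j$ bit*. All other letters add zero.

**Learnability.** A nonzero increment at level $j$ determines all transitions at levels up to $j$. So no two transitions are Natarajan-shattered: the one of higher or equal level would have a nonzero increment among its two labels, and that label fixes the other transition.

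The weak learner decodes the longest key prefix in its sample and predicts increment zero at higher levels. Assign depth $j$ to transitions in active level-$j$ slots, and depth $-1$ to all others. The learner errs only on transitions deeper than its whole sample. Their mass exceeds $1/4$ with probability at most $(3/4)^d$, which is below $1/2$ for $d=3$.

**Reduction to prefixes.** Draw all keys independently and uniformly. Suppose a learner makes at most $L/(12H)$ queries in $R=2^H-1$ rounds, some possibly empty. Fix its prompts and coins.

Each cutting query can be answered from two prefix sums of one prompt. We may therefore assume that the learner requests at most $Q=L/(6H)$ prefix sums, in at most $L/12$ prompts. Associate each nonempty prefix with the slot containing its last letter, ignoring letters after the last slot.

The requested times divide each prompt into *gaps*, each running from just after one requested time (or the start) through the next. Knowing the $\mathbb Z_2$ parts of the answers is equivalent to knowing the parities of the gaps.

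**Masking.** *If no queried slot hits a key greater than $j$, then every gap containing a bit of level $j'>j$ also contains a level-$j$ bit.*

To see this, let $h$ be the first digit at which $j$ and $j'$ differ, so that $j_h=0$. Consider the contiguous block of slots sharing the prefix $(i_1,j_1,\dots,j_{h-1},i_h)$ with the slot of the given bit. All of them hit the key $j'[h]=j[h]>j$. So none is queried, and the block lies inside the gap. Extend the prefix with the remaining digits of $j$, and with $i_{h'}=\lambda_{j[h']}$ for $h'>h$. This gives an active level-$j$ slot in the block.

**One key per round.** Let $V_j$ consist of the answers in the first $j$ rounds, the keys $\theta_{<j}$, and the location $\lambda_j$. Let $\mathcal E_j$ be the event that, for every $1\le t\le j$, no query of round $t$ hits a key numbered $t$ or higher.

We claim that, given $V_j$ and $\mathcal E_j$, each $\lambda_{j'}$ with $j'>j$ is uniform on the values not yet tested for it. This is clear for $j=0$. For $j\geq1$, fix a value of $V_j$ compatible with $\mathcal E_j$. This fixes the queries of the first $j+1$ rounds. The only further requirement of $\mathcal E_j$ is that the later locations avoid the values tested in the first $j$ rounds.

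Fix any $\theta_{>j}$ meeting this requirement, so that only $F_j$ is random. Among the first $j$ rounds, no queried slot is active at level $j$ or higher. Hence the $\mathbb Z_q$ parts of the answers are determined by $\theta_{<j}$. Gaps containing a level-$j$ bit have independent uniform parities, and $V_j$ determines which gaps these are. By masking, the other parities are determined by $\theta_{<j}$. So the probability of the given answers does not depend on $\theta_{>j}$, which proves the claim.

Each query tests $H$ keys, and each key has at most $Q$ tested values. Summing over the rounds gives

$$\Pr[\mathcal E_R^c]\le\frac{HQ}{L-Q}\le\frac15 .$$

Given $V_R$ and $\mathcal E_R$, consider an unqueried prompt $\xi$. No answer involves $F_R(\xi,\cdot)$, so this part of the table is still uniform and independent of everything else. The prompt contains a level-$R$ bit, so its final parity is uniform. The expected error is therefore at least

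$$\frac45\cdot\frac{11}{12}\cdot\frac12=\frac{11}{30}>\frac14+\frac1{10}.$$

This is impossible for a $(\frac14,\frac1{10})$-learner. ∎

### E.2 Proof of Theorem 5

The target is indexed by $\theta=(\lambda,F)$, with $\lambda\in[T]$ and $F:[T]\to\mathbb F_2$. Take a field $\mathbb F$ of characteristic two, large enough to give all $\theta$ distinct nonzero codes. Let $S=\{(c,b,1):c\in\mathbb F,\ b\in\mathbb F_2\}$ and $\Sigma=[T]\times[T]$. The letter $(\xi,t)$ acts by

$$(c,b,1)\mapsto\begin{cases}(\mathrm{code}(\theta),\,b+F(\xi),\,1)&t=\lambda,\\(0,\,b,\,1)&t\ne\lambda.\end{cases}$$

These maps are linear of dimension three. Every label is either the default one or reveals $\theta$, so the learnability claims follow as in Appendix E.1. Let $\rho$ be uniform over the words $(\xi,1)\cdots(\xi,T)$, with start state $(0,0,1)$. The second coordinate of the final state is $F(\xi)$.

Draw $\theta$ uniformly. Fix the prompts and coins of a fixed learner with at most $T/20$ queries. This fixes its queries. Except with probability at most $1/20$, no queried word ends in a letter with $t=\lambda$. On that event each answer takes one of two values known in advance, so the output belongs to a fixed set of at most $2^{T/20}$ predictors.

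By Hoeffding's inequality, each fixed predictor has error at most $1/4$ with probability at most $e^{-T/8}$ over $F$. For $T\ge20$, the success probability is thus at most

$$\frac1{20}+2^{T/20}e^{-T/8}<\frac9{10}.\qquad∎$$
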